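# Nine Extra Agents Pay for Truthfulness in Expectation with Many I.I.D. Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider allocating $m$ indivisible items, without money, to additive agents whose values are i.i.d. draws from a known, bounded, atomless distribution. Halpern, Psomas, and Zhang showed that picking sequences, which are truthful in dominant strategies, perform like the gambler in a prophet inequality, whereas Bayesian incentive compatible mechanisms can approach the optimal welfare. We ask how many *extra agents* a dominant-strategy mechanism needs in order to reach the optimal welfare of $n$ agents.

For picking sequences, no number works for all distributions. For randomized mechanisms that are truthful in expectation, we show that the answer is between one and nine, for every $n\ge2$, every such distribution, and all sufficiently large $m$. First, with no extra agents, every such mechanism loses a fraction of the optimal welfare that does not vanish with $m$, even if it may discard items. Second, with $n+9$ agents, there is such a mechanism that allocates every item, is envy-free with high probability, and exceeds the optimal expected welfare of $n$ agents. In particular, for $k\ge11$ agents and many items, truthfulness in expectation and envy-freeness with high probability are compatible with a $1-9/k$ approximation to welfare.

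## 1 Introduction

Consider dividing many indivisible items among strategic agents with additive values, when payments are not allowed. In the worst case, truthfulness is incompatible with even weak fairness guarantees for deterministic mechanisms [Amanatidis et al. 2017]. Halpern, Psomas, and Zhang [2026] showed that much more is possible when values are drawn i.i.d., and that how much depends on the notion of truthfulness.

Under Bayesian incentive compatibility (BIC), they obtain a $1-o(1)$ fraction of the optimal welfare, together with envy-freeness with high probability. Under dominant strategies, they use picking sequences, in which each agent in turn takes a quota of the remaining items. For a general number of agents these guarantee about $0.745$ of the optimum, the constant of the i.i.d. prophet inequality. Their envy-free version guarantees $1/2$. They prove an impossibility result for general mechanisms only in the case of two agents, no randomization, and no discarded items.

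An approximation ratio is one way to price an incentive constraint. Another, going back to Bulow and Klemperer [1996], is to count the additional participants needed to make up for it. This suggests the following question.

> *How many extra agents does a dominant-strategy mechanism without money need in order to match the optimal welfare of $n$ agents?*

The connection to prophet inequalities suggests a discouraging answer, since no number of extra draws lets a gambler match the prophet on every distribution [Brustle et al. 2024]. A good approximation ratio does not settle the question either. A few extra agents raise the optimum by a $\Theta(1/n^2)$ fraction for uniform values, and by an exponentially small fraction for some other distributions. To get by with a constant number of them, a mechanism must lose correspondingly little on *each* distribution.

### 1.1 Our Contribution

We study mechanisms that are *truthful in expectation* (TIE): whatever the others bid, an agent maximizes her expected utility over the mechanism's coins by bidding truthfully. Throughout, the distribution is known, bounded, and atomless.

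We first show that at least one extra agent is necessary. For every $n\ge2$ and every distribution, each TIE mechanism for $n$ agents loses a positive amount of welfare per item, bounded below independently of the number of items (Theorem 1). This holds even if items may be discarded. Dominant strategies are therefore strictly more costly than BIC for every number of agents. Halpern et al. identify the lack of a characterization of truthful mechanisms as the obstacle to impossibility results for $n>2$; our proof needs no characterization.

Our main result is that nine extra agents suffice when items are plentiful. For every $n\ge2$ and every distribution, some TIE mechanism for $n+9$ agents allocates all items, is envy-free with high probability, and exceeds the optimal expected welfare of $n$ agents (Theorem 3). By contrast, picking sequences with any given number of agents can fall short of the optimum for *two* agents (Proposition 2).

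The result also improves the known approximation ratios, at the price of randomization. For $k\ge11$ agents and many items, it gives a $1-9/k$ approximation that is envy-free with high probability (Corollary 7). This exceeds the prophet constant for all $k\ge36$.

### 1.2 Related Work

*Incentives in Asymptotic Fair Division.* The closest work is that of Halpern et al. [2026], whose model we adopt. Their dominant-strategy mechanisms are deterministic, which is a stronger requirement than ours. Garg, Narayan, and Shen [2025] design a TIE mechanism that is envy-free with high probability, even for correlated agents. Their objective is envy-freeness, while ours also includes welfare.

*Competition Complexity.* Eden et al. [2017] developed the Bulow–Klemperer comparison for multi-item auctions, and Babaioff, Goldner, and Gonczarowski [2020] applied it to welfare in two-sided markets. Both use payments. Brustle et al. [2024] studied it for the i.i.d. prophet inequality, and Proposition 2 is their unboundedness result translated to picking sequences. For auctions with payments and uniform values, Yin [2026] separates dominant-strategy revenue from BIC revenue.

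*Substitutes for Money.* Our mechanism borrows several ideas. Rewarding an agent for the welfare she leaves to others is the principle of Groves [1973]. Cole, Gkatzelis, and Goel [2013] implement such incentives in kind, by withholding goods. Comparing empirical reports with the prior comes from Jackson and Sonnenschein [2007], and using an ignored agent to absorb the remainder appears in Green and Laffont [1979] and Faltings [2004]. Our impossibility result is in the spirit of Green and Laffont's theorem that Groves payments cannot in general be balanced. Guo and Conitzer [2009] and Moulin [2009] quantify that imbalance when money is available.

## 2 Model

There is a set $\mathcal M$ of $m$ items. Agent $i$ has value $v_{ij}\ge0$ for item $j$, and her value for a bundle is the sum over its items. All $v_{ij}$ are drawn independently from a distribution $\mathcal D$ with CDF $F$ and mean $\mu$. Following Halpern et al., we call $\mathcal D$ *valid* if it is atomless and, after rescaling, supported on $[0,1]$.

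A mechanism is a measurable map from bids $b=(b_i)_i$, with $b_i\in\mathbb R^m_{\ge0}$, to probabilities $x_{ij}(b)$ that agent $i$ receives item $j$. Items are then assigned independently according to these probabilities. We require $\sum_i x_{ij}\le1$, and call the mechanism *complete* if equality always holds. It is *TIE* if
$$v_i\cdot x_i(v_i,b_{-i})\ \ge\ v_i\cdot x_i(b_i,b_{-i})\qquad\text{for all } i,\ v_i,\ b_i,\ b_{-i}.$$
Every deterministic dominant-strategy mechanism is TIE.

The welfare of an allocation is the sum of the agents' values for their bundles. An allocation is *envy-free* if no agent values another bundle above her own. The phrases "with high probability" and $o(1)$ refer to $m\to\infty$, with $\mathcal D$ and the number of agents fixed.

Let $W_k$ be the expected maximum of $k$ draws from $\mathcal D$, with $W_0=0$. The optimal expected welfare of $k$ agents is $mW_k$. The contribution of the $k$-th agent,
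$$\Delta_k=W_k-W_{k-1}=\int_0^1F(t)^{k-1}(1-F(t))\,dt,$$
is positive and strictly decreasing in $k$, and $\Delta_1=\mu$.

## 3 Impossibility Results

### 3.1 No Extra Agents

**Theorem 1.** *For every $n\ge2$ and every valid $\mathcal D$, there is $c=c(n,\mathcal D)>0$ such that, for every $m$, every TIE mechanism for $n$ agents has expected welfare at most $m(W_n-c)$. The mechanism need not be complete.*

The proof evaluates the mechanism on a slightly different distribution. Under it, any $n-1$ agents still have i.i.d. values, but the expected maximum of all $n$ values is a little larger. Each agent, knowing the others' values, can shift her bids so that the whole profile looks i.i.d. again. If the mechanism is nearly optimal, this deviation earns her, to first order, the *entire* increase in the expected maximum. Truthfulness then promises that increase to all $n$ agents at once, which is impossible.

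*Proof of Theorem 1.* Write each value as $F^{-1}(q)$ for a quantile $q\in(0,1)$, and extend $F^{-1}$ by $0$ to the left and by $1$ to the right. For $q\in(0,1)^n$, let $\bar x_i(q)$ be the probability that agent $i$ receives a uniformly chosen item, given that this item has quantile vector $q$ and the other items are drawn from the prior. Let $x_i^*(q)$ indicate that $q_i$ is the largest coordinate. Norms below are taken under the uniform measure on $(0,1)^n$.

**The Perturbation.** Let $s(u)=1$ for $u\le1/2$ and $s(u)=-1$ otherwise. Set
$$g=\int_0^1\min\{F(t),1-F(t)\}^n\,dt>0,\qquad \theta=\frac g{2n}.$$
Draw the items' quantile vectors independently from the density $1-\theta\prod_i s(q_i)$, and write $\mathbb E_\theta$ for the resulting expectation. Any $n-1$ coordinates are independent and uniform. All $n$ coordinates are at most $u$ with probability $u^n-\theta\min\{u,1-u\}^n$. Hence, for a single item,
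$$\mathbb E_\theta\big[\max_i v_i\big]=W_n+\theta g.\tag{1}$$

**The Deviation.** Fix an agent $i$. Given $q_{-i}$, the CDF $H$ of $q_i$ is $u\pm\theta\min\{u,1-u\}$, with the sign determined by $q_{-i}$. It is continuous, strictly increasing, and within $\theta/2$ of the identity. Thus $r=H(q_i)$ is uniform and independent of $q_{-i}$.

Let agent $i$ bid $F^{-1}(r)$ on each item. This deviation depends on the others' bids, which the definition of TIE permits. The resulting bid profile is distributed according to the prior, and her true value for an item is a function of that item's $(r,q_{-i})$. Let $w=\max_{l\ne i}q_l$. Her expected truthful utility per item is therefore at least
$$\mathbb E_\theta[v_i\,\bar x_i(r,q_{-i})]\ \ge\ \mathbb E_\theta[v_i\mathbf 1\{r>w\}]-\|\bar x_i-x_i^*\|_1.\tag{2}$$

Let $p=F^{-1}(w)$, and let $B$ be the event that $\mathbf 1\{r>w\}\ne\mathbf 1\{q_i>w\}$. Then
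$$v_i\mathbf 1\{r>w\}\ \ge\ (v_i-p)^++p\,\mathbf 1\{r>w\}-|v_i-p|\,\mathbf 1_B.$$
By (1), the first term on the right has expectation $W_n+\theta g-W_{n-1}$. The second has expectation $\mathbb E[p(1-w)]$, which does not depend on $\theta$. At $\theta=0$ these two expectations sum to $W_n/n$, so in general they sum to $W_n/n+\theta g$.

On $B$, the point $w$ lies between $q_i$ and $r$, and so is within $\theta/2$ of both. Given $q_{-i}$, the event $B$ thus has probability at most $\theta$, and on it
$$|v_i-p|\le F^{-1}(w+\theta/2)-F^{-1}(w-\theta/2).$$
The right side integrates to at most $\theta$ over $w\in[0,1]$, and $w$ has density at most $n-1$. Consequently,
$$\mathbb E_\theta[v_i\mathbf 1\{r>w\}]\ \ge\ W_n/n+\theta g-(n-1)\theta^2.\tag{3}$$

**The Welfare Loss.** The truthful utilities per item sum to at most the quantity in (1). Summing (2) and (3) over the agents gives
$$\sum_i\|\bar x_i-x_i^*\|_1\ \ge\ (n-1)(\theta g-n\theta^2)=\frac{(n-1)g^2}{4n}\ \ge\ \frac{g^2}8.$$

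Now return to the prior. Let $\ell(q)$ be the probability that an item with quantile vector $q$ does not go to its highest-value agent. Since $\sum_i|\bar x_i(q)-x_i^*(q)|\le2\ell(q)$, we have $\mathbb E[\ell]\ge g^2/16$.

Let $\Gamma$ be the gap between the item's two highest values. The expected welfare loss per item is at least $\mathbb E[\ell\,\Gamma]$. As $\mathcal D$ is atomless, there is $\tau>0$, depending only on $n$ and $\mathcal D$, with $\Pr[\Gamma<\tau]\le g^2/32$. The theorem follows with $c=\tau g^2/32$. ∎

### 3.2 Picking Sequences

In a picking sequence (Pick-$\mathbf r$ in Halpern et al.), the agents move once each, in a fixed order, and each takes her favorite remaining items up to a fixed quota. The next statement is essentially due to Brustle et al. [2024]. We include a short proof for valid distributions, using the equal-revenue example familiar from prophet inequalities for costs (see Livanos and Mehta [2024]).

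**Proposition 2.** *For every $k$, there is a valid $\mathcal D$ such that, for every $m$, every picking sequence for $k$ agents has expected welfare less than $mW_2$.*

*Proof.* Whether agent $i$ takes a given item depends only on the values of agents $1,\dots,i$. The recipient's expected value is therefore at most that of the optimal stopping rule on $k$ draws.

For $K\ge3$, let $Y$ satisfy $\Pr[Y>y]=1/y$ on $[1,K]$, with the remaining mass uniform on $[K,2K]$. Let $\mathcal D$ be the law of $1-Y/(2K)$. The expected minimum of two copies of $Y$ is at most $2$.

Let $d_r$ be the least expected value of $Y$ attainable by stopping on $r$ draws. Then $d_1=3/2+\ln K$ and $d_{r+1}=\mathbb E[\min\{Y,d_r\}]=1+\ln d_r$. For large $K$ we get $d_k>2$, which proves the claim. ∎

## 4 Nine Extra Agents

**Theorem 3.** *For every $n\ge2$ and every valid $\mathcal D$, there is a complete TIE mechanism for $n+9$ agents, depending on $\mathcal D$, that is envy-free with high probability and has expected welfare greater than $mW_n$ for all sufficiently large $m$.*

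The mechanism has $N=n+7$ *traders*, one *banker*, and one *sink*. The banker's favorite items form a pool that serves as currency. Each trader takes her favorite bundle of the other items, provided she leaves enough for every other trader to reach a target utility. If she leaves more, she is credited the difference, up to a cap, and is paid from the pool. The sink takes whatever remains.

Truthfulness will be immediate, since no trader's menu depends on her own bid. The difficulty is that the traders' choices must fit together at *every* bid profile. To arrange this, we offer a trader a menu only if the *other* traders' bids look like samples from the prior, in which case we call her active. The analysis then has two parts.

- If at least two traders are active, the available welfare per item exceeds its usual level by at most about $\sigma=\Delta_{N-1}-\Delta_N$. We show that a cap of this size keeps the traders' demands from overlapping.
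- If at least six traders are active, the profile is so close to typical that nobody earns much credit. This lets the banker keep all of the pool except a reserve worth $6\sigma$.

Giving up the reserve costs no more than six traders contribute, and the seventh extra trader provides slack.

### 4.1 The Mechanism

Define
$$\sigma=\Delta_{N-1}-\Delta_N,\qquad \beta=\max\Big\{\frac{6\sigma}\mu,\ \min\Big\{\frac{(N+1)\sigma}\mu,\frac1{n-1}\Big\}\Big\},\qquad \zeta=\frac{2\mu}{\binom{N-2}4}.$$
The *target* is $T=W_N/N-\eta$ and the *cap* is $\kappa=\sigma+2N\eta$. Here $\eta>0$ is a constant small enough that
$$N\kappa<(N+1)\sigma,\qquad N(\zeta+2N\eta)<\frac\mu{n-1},\qquad N(\beta\zeta+2N\eta)<6\sigma.\tag{4}$$
Appendix B checks that such an $\eta$ exists.

We say that a set $S$ of traders is *typical on* a set $R$ of items if two conditions hold. First, $b_{lj}\in(0,1]$ for all $l\in S$ and $j\in R$. Second, the empirical joint CDF of the vectors $(b_{lj})_{l\in S}$, $j\in R$, is everywhere within $m^{-1/3}$ of the CDF of $\mathcal D^S$.

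**Definition (the reserve mechanism).** For large $m$, proceed as follows.

1. *Pool.* Let $P$ consist of the banker's $\lfloor\beta m/(1+\beta)\rfloor$ highest-bid items, with ties broken by index. Let $Q=\mathcal M\setminus P$.

2. *Tests.* Trader $i$ is *active* if $[N]\setminus\{i\}$ is typical on both $P$ and $Q$. The banker is *active* if $[N]$ is typical on $\mathcal M$.

3. *Units.* For each trader $l$ whose bids are all positive, let $a_l$ be $b_l$ rescaled to have average $\mu$ on $P$. A *division* is a complete fractional allocation $y$ of $Q$ among the traders, and
$$u_l(y)=\frac1{|Q|}\sum_{j\in Q}a_{lj}y_{lj}.$$

4. *Menus.* The options of an active trader $i$ are the pairs $(y,t)$, with $y$ a division, such that
$$u_l(y)\ge T\ \text{ for all } l\ne i,\qquad 0\le t\le c_i(y):=\min\Big\{\kappa,\ \sum_{l\ne i}\big(u_l(y)-T\big)\Big\}.$$
Option $(y,t)$ gives her $y_i$ together with a fraction $t|Q|/(\mu|P|)$ of each item of $P$. A trader who is inactive or has no option receives nothing.

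5. *Allocation.* An active banker receives a fraction $1-6\sigma/(\beta\mu)$ of each item of $P$, and an inactive banker receives nothing. Each trader with an option receives one that is best according to her bid. Ties are broken jointly so that no item is overallocated, using the lexicographically first such selection. The sink receives the rest.

The bundles $y_l$ for $l\ne i$ in trader $i$'s option only certify that she leaves enough. Trader $l$ makes her own choice.

### 4.2 Feasibility

We must show that the selection in Step 5 exists. If at least two traders are active, then all traders' bids are positive. Trader $i$'s reported value for $(y,t)$ is then proportional to $u_i(y)+t$, so she solves
$$\text{maximize } u_i(y)+c_i(y)\quad\text{subject to } u_l(y)\ge T\text{ for all } l\ne i.\tag{$\mathrm P_i$}$$

Let $x^0$ give each item of $Q$ to the trader with the largest $a_{lj}$, with ties broken by index. Define the *excess* of a division $x$ as $e(x)=\sum_l(u_l(x)-T)^+$. The key lemma says that the traders' problems have compatible solutions whenever the cap covers the total surplus over the targets.

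**Lemma 4.** *Suppose that all $a_{lj}$ are positive and $\sum_lu_l(x^0)\le NT+\kappa$. Then there is a division $x$ such that every feasible problem $(\mathrm P_i)$ has an optimal solution $y$ with $y_i\le x_i$ coordinatewise and $c_i(y)\le\min\{\kappa,e(x^0)\}$.*

*Proof.* **The Reference Division.** We choose $x$ with two properties:

- (a) $x$ maximizes $\sum_lu_l$ among the divisions that give each trader $l$ at least $\min\{u_l(x),T\}$;
- (b) $e(x)\le\kappa$.

If $e(x^0)\le\kappa$, take $x=x^0$. Otherwise, if some division gives everyone at least $T$, take one that maximizes $\sum_lu_l$ among these. Its excess is $\sum_lu_l(x)-NT\le\kappa$.

In the remaining case, let $x$ maximize the minimum utility, and call this minimum $\tau<T$. Any division that gives everyone at least $\tau$ gives everyone exactly $\tau$, since a trader above $\tau$ could pass a little to all the others. So (a) holds and $e(x)=0$.

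**Trading Chains.** Fix $i$ with $(\mathrm P_i)$ feasible, and let $y$ be an optimal solution that minimizes $\|y-x\|_1$. Draw an arc $k\to l$, labeled $j$, whenever $y_{kj}<x_{kj}$ and $y_{lj}>x_{lj}$.

Along any simple directed path or cycle, we can pass positive amounts of the labeling items so that every intermediate trader's utility is unchanged. Call this transfer $d$. The first trader gives up some utility $L>0$, and the last receives some utility $G>0$. Every nonzero entry of $d$ has the same sign as the corresponding entry of $y-x$. After scaling $d$ down, both $x+d$ and $y-d$ are divisions, and $y-d$ is strictly closer to $x$ than $y$ is. Hence $y-d$ cannot be optimal for $(\mathrm P_i)$. Below, $d$ is always taken sufficiently small.

The graph has no cycle. On a cycle, $G>L$ would make $x+d$ contradict (a). If instead $G\le L$, then $y-d$ is weakly better than $y$ for every trader, and so is optimal.

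Thus every trader with an incoming arc is the end of a path from a *source*, a trader with outgoing arcs only. A source $k$ has $y_k\le x_k$ and $u_k(y)<u_k(x)$. If $k\ne i$, this gives $u_k(x)>T$, and applying (a) to $x+d$ shows that
$$G\le L\quad\text{on every path from a source other than } i.\tag{5}$$
If $x=x^0$, then $G\le L$ on every path, since $x^0$ maximizes $\sum_lu_l$.

**Case 1: some $l\ne i$ has $u_l(y)>\max\{T,u_l(x)\}$.** Trader $l$ has an incoming arc, so there is a path to $l$ from a source $k$. The division $y-d$ is feasible for $(\mathrm P_i)$.

If $G\le L$, then $y-d$ is also optimal. Indeed, for $k\ne i$, it leaves $u_i$ unchanged and does not lower $c_i$. For $k=i$, it raises $u_i$ by $L$ and lowers $c_i$ by at most $G$.

So $G>L$, which forces $k=i$ and $x\ne x^0$. Since $i$ is a source, $y_i\le x_i$. Since $x\ne x^0$, we have $c_i(y)\le\kappa<e(x^0)$.

**Case 2: every $l\ne i$ has $u_l(y)\le\max\{T,u_l(x)\}$.** Then
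$$\sum_{l\ne i}(u_l(y)-T)\le e(x)\le\min\{\kappa,e(x^0)\},$$
which gives the bound on $c_i(y)$.

Suppose that $i$ has an incoming arc, and take a path to $i$ from a source $k\ne i$. Because $u_k(y)<u_k(x)$, the first inequality above is strict, so the cap does not bind at $y$. Passing to $y-d$ preserves feasibility, lowers $u_i$ by $G$, and raises $c_i$ by $L$. By (5), $y-d$ is optimal, a contradiction. So $i$ has no incoming arc, and $y_i\le x_i$. ∎

The next lemma turns the tests into bounds on surplus and excess. Its proof is in Appendix A.

**Lemma 5.** *For all sufficiently large $m$, the following hold at every bid profile.*

1. *If at least two traders are active, then $\sum_lu_l(x^0)\le NT+\kappa$.*
2. *If at least six traders are active, then $e(x^0)\le\zeta+2N\eta$.*
3. *If at least six traders and the banker are active, then $e(x^0)\le\beta\zeta+2N\eta$.*

**Lemma 6.** *For all sufficiently large $m$, the reserve mechanism is well defined, complete, and TIE.*

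*Proof.* If at most one trader is active, there is no conflict on $Q$. Otherwise, Lemma 5(1) lets us select the solutions given by Lemma 4. Each trader's bundle is then contained in her bundle under the single division $x$, so again there is no conflict on $Q$.

Let $C$ be the sum of the selected credits $t$. Together, the traders receive a fraction $C/(\beta\mu)+o(1)$ of each item of $P$. It therefore suffices to bound $C$ by a constant less than $\beta\mu$, and by a constant less than $6\sigma$ when the banker is active.

If at most five traders are active, then (4) gives $C\le5\kappa<6\sigma\le\beta\mu$. If at least six are active, then Lemma 4, Lemma 5(2), and (4) give
$$C\le N\min\{\kappa,\ \zeta+2N\eta\}<\min\Big\{(N+1)\sigma,\ \frac\mu{n-1}\Big\}\le\beta\mu.$$
If the banker is active as well, Lemma 5(3) gives $C\le N(\beta\zeta+2N\eta)<6\sigma$. So the selection exists, and the sink makes the allocation complete.

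For truthfulness, a trader's menu is determined by the other agents' bids, and she receives a best element of it. The banker's bid affects neither her activity nor the size of $P$, so she does best by making $P$ her most valuable items. The sink's bid is ignored. ∎

### 4.3 Welfare and Fairness

*Proof of Theorem 3.* We first bound the welfare of the reserve mechanism, and then symmetrize it.

**The Cost of the Reserve.** By Cauchy–Schwarz, $\Delta_k^2\le\Delta_{k-1}\Delta_{k+1}$, so the ratios $\Delta_{k+1}/\Delta_k$ are nondecreasing. Let $\lambda=\Delta_N/\Delta_{N-1}<1$. Then $\Delta_k\le\mu\lambda^{k-1}$ for $k\le N$, and hence $W_n\le\mu/(1-\lambda)$. Since $\sigma=(1-\lambda)\Delta_{N-1}$, we obtain $\sigma W_n/\mu\le\Delta_{N-1}$.

Each of $\Delta_{n+1},\dots,\Delta_{n+6}$ is at least $\Delta_{N-1}=\Delta_{n+6}$. Therefore
$$W_N-\frac{6\sigma}\mu W_n\ \ge\ W_N-6\Delta_{N-1}\ \ge\ W_n+\Delta_N.\tag{6}$$

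**Welfare.** Under truthful bidding, $P$ is independent of the traders' values, and both $P$ and $Q$ have size linear in $m$. By the Vapnik–Chervonenkis inequality, all traders and the banker are active with high probability. By the law of large numbers, with high probability all rescaling factors are $1+o(1)$ and $u_l(x^0)=W_N/N+o(1)>T$ for all $l$.

On these events, $(x^0,0)$ is an option for every trader. The traders' total value is thus at least $|Q|(W_N-o(1))$.

Let $\delta=\beta/(1+\beta)$. If the banker's fraction $1-6\sigma/(\beta\mu)$ is positive, then $\beta\le1/(n-1)$, and so $\delta\le1/n$. Her average value on $P$ then converges to
$$\frac1\delta\int_{1-\delta}^1F^{-1}(q)\,dq\ \ge\ n\int_{1-1/n}^1F^{-1}(q)\,dq\ \ge\ \int_0^1nq^{n-1}F^{-1}(q)\,dq=W_n.$$
The second inequality holds because $F^{-1}$ is nondecreasing and the density $nq^{n-1}$ never exceeds $n$.

Whether or not that fraction is positive, the expected welfare per item is therefore at least
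$$(1-\delta)\Big[W_N+\Big(\beta-\frac{6\sigma}\mu\Big)W_n\Big]-o(1)\ \ge\ W_n+(1-\delta)\Delta_N-o(1),$$
where we used (6) and $(1-\delta)(1+\beta)=1$. Fix $m_0$ and $\xi>0$ such that Lemma 6 applies on $m_0$ items and the expected welfare there is at least $m_0(W_n+\xi)$.

**Envy-Freeness.** Split the items into $\lfloor m/m_0\rfloor$ blocks of size $m_0$, and give any leftover items to agent 1. In each block, assign the $n+9$ roles by an independent uniformly random permutation, and run the reserve mechanism on the bids for that block. By additivity, the resulting mechanism is TIE. It is complete, and its expected welfare is at least $(m-m_0)(W_n+\xi)$, which exceeds $mW_n$ for large $m$.

By symmetry, an agent's expected value for her own part of a block is at least $m_0(W_n+\xi)/(n+9)>m_0\mu/(n+9)$. Her expected value for the whole block is $m_0\mu$. By symmetry again, her expected value for any other agent's part is less than $m_0\mu/(n+9)$.

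Up to the leftover items, the amount by which she prefers her own bundle to another agent's is thus a sum of $\lfloor m/m_0\rfloor$ bounded i.i.d. variables with positive mean. Hoeffding's inequality and a union bound over pairs of agents give envy-freeness with high probability. ∎

**Corollary 7.** *For every $k\ge11$ and every valid $\mathcal D$, there is a complete TIE mechanism for $k$ agents that is envy-free with high probability and, for all sufficiently large $m$, obtains at least a $1-9/k$ fraction of the optimal expected welfare.*

*Proof.* Apply Theorem 3 with $n=k-9$. Since the increments $\Delta_r$ decrease, $W_{k-9}/W_k\ge(k-9)/k$. ∎

For a particular distribution, the ratio $W_{k-9}/W_k$ can be much closer to one. For uniform values it equals $1-9/(k(k-8))$.

## 5 Discussion

With many items and a known valid distribution, truthfulness in expectation costs at least one agent and at most nine. Several questions remain.

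*The Exact Constant.* We do not know whether one extra agent always suffices, and we have not optimized the constant nine. The loss established in Theorem 1 is exponentially small in $n$, so the best approximation ratio for a given number of agents is also open.

*Deterministic Mechanisms.* Theorem 1 applies to deterministic mechanisms, but Theorem 3 relies on lotteries, both to pay small credits and in the transfers of Lemma 4. We do not know whether a constant number of extra agents suffices without them.

*The Role of the Prior.* Our mechanism uses $\mathcal D$ in its tests and parameters, and the number of items it needs depends on $n$ and $\mathcal D$. On atypical profiles it remains truthful, but we give no guarantee of welfare or envy-freeness there. A prior-independent version would be a dominant-strategy counterpart to the ranking mechanism of Halpern et al.

## A Proof of Lemma 5

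Throughout, at least two traders are active, and all $o(1)$ terms are uniform over such bid profiles. Every trader's bids are covered by another trader's test. Hence all rescaling factors are $1+o(1)$, and $a_{lj}\in(0,2]$ for large $m$.

For a function $h$ of one item's rescaled bids, write $\langle h\rangle_R$ for its average over $R$, and $\mathbb E[h]$ for its expectation on i.i.d. draws from $\mathcal D$. Suppose that $h$ depends only on the traders in $S$, is bounded on $[0,2]^S$, and is continuous wherever there are no ties. Then
$$S\text{ typical on }R\quad\Longrightarrow\quad\langle h\rangle_R=\mathbb E[h]+o(1).\tag{7}$$
Indeed, along any sequence of such profiles with $m\to\infty$, the empirical laws of the bids converge weakly to $\mathcal D^S$, and so do those of the rescaled bids. Ties have probability zero under $\mathcal D^S$, so the averages converge. Since the sequence was arbitrary, the convergence is uniform.

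**Part 1.** Let $i$ and $k$ be active. For every item $j$,
$$\max_la_{lj}\ \le\ \max_{l\ne i}a_{lj}+\max_{l\ne k}a_{lj}-\max_{l\ne i,k}a_{lj}.$$
Each term on the right omits an active trader. Averaging over $Q$ and applying (7),
$$\sum_lu_l(x^0)\le2W_{N-1}-W_{N-2}+o(1)=W_N+\sigma+o(1).$$
For large $m$, this is at most $NT+\kappa=W_N+\sigma+N\eta$.

**Part 2.** We suppress the item index. Write $k\succ l$ if trader $k$'s rescaled bid beats trader $l$'s, with ties broken by index. Define
$$f_l=a_l\,\mathbf 1\{l\succ k\text{ for all }k\ne l\},\qquad D_l(R)=\langle f_l\rangle_R-W_N/N.$$
Then $\mathbb E[f_l]=W_N/N$ and $u_l(x^0)-T=D_l(Q)+\eta$. We claim that
$$\sum_l|D_l(R)|\le\zeta+o(1)\qquad\text{for }R\in\{P,Q\}.\tag{8}$$
Taking $R=Q$ then proves Part 2.

Let $I$ be a set of six active traders. Let $B_l$ indicate that $l$ beats every trader outside $I\cup\{l\}$. Then
$$f_l=a_lB_l\prod_{k\in I\setminus\{l\}}\big(1-\mathbf 1\{k\succ l\}\big).$$
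Expand the product. All terms but one omit some active trader, and so are covered by (7). Up to sign, the remaining term is
$$h_l=a_lB_l\prod_{k\in I\setminus\{l\}}\mathbf 1\{k\succ l\}.$$
Let $h_l'$ be obtained by deleting one factor from this product. Then $0\le h_l\le h'_l$, and $h'_l$ omits an active trader. Both $\langle h_l\rangle_R$ and $\mathbb E[h_l]$ therefore lie in $[0,\mathbb E[h'_l]+o(1)]$, and so
$$|D_l(R)|\le\mathbb E[h_l']+o(1).$$

Let $Y_1\ge\dots\ge Y_{N-1}$ be the order statistics of $N-1$ draws from $\mathcal D$. They are independent of the order in which the traders are ranked.

- For each of the six traders $l\in I$, the function $h'_l$ is nonzero when four specified traders rank on top and $l$ is fifth among $N-1$. Thus $\mathbb E[h_l']=\mathbb E[Y_5]\big/\big(5\binom{N-1}5\big)$.
- For each of the $N-6$ traders $l\notin I$, it is nonzero when five specified traders rank on top and $l$ is sixth. Thus $\mathbb E[h_l']=\mathbb E[Y_6]\big/\big((N-6)\binom{N-1}5\big)$.

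Since $\frac65Y_5+Y_6\le\frac25(Y_1+\dots+Y_6)$, we conclude that
$$\sum_l\mathbb E[h_l']=\frac{\mathbb E\big[\frac65Y_5+Y_6\big]}{\binom{N-1}5}\le\frac{2(N-1)\mu}{5\binom{N-1}5}=\frac{2\mu}{\binom{N-2}4}=\zeta.$$
This proves (8).

**Part 3.** If the banker is active, then (7) gives $D_l(\mathcal M)=o(1)$. Since $mD_l(\mathcal M)=|P|D_l(P)+|Q|D_l(Q)$ and $|P|/|Q|\to\beta$, we have
$$D_l(Q)=-\beta D_l(P)+o(1).$$
By (8) with $R=P$, it follows that $e(x^0)\le\beta\zeta+N\eta+o(1)$, which is at most $\beta\zeta+2N\eta$ for large $m$. ∎

## B The Choice of $\eta$

By continuity, it suffices to check the strict inequalities (4) at $\eta=0$. The first holds because $\sigma>0$.

Let $\Pi=(N-2)(N-3)(N-4)(N-5)$, so that $\zeta=48\mu/\Pi$. Since $n-1=N-8$ and $\beta\le(N+1)\sigma/\mu$, the other two inequalities follow from
$$48N(N-8)<\Pi\qquad\text{and}\qquad 8N(N+1)<\Pi.$$
Recall that $N\ge9$. At $N=9$, these read $432<840$ and $720<840$. For $N\ge10$, the former holds because $(N-2)(N-4)\ge48$ and $(N-3)(N-5)>N(N-8)$. The latter holds because $\Pi/(N(N+1))$ is increasing for $N\ge9$.
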